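# A Sharp Stability Threshold and the Limits of Adaptive Learning Rate Selection for Two Time-Scale Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the learning rates of GTD2 and TDC can be on a single on-policy trajectory, and how much can be gained by adapting them. For features of norm at most one and discount factor $\zeta$, the fast learning rate has the exact threshold $2(1-\zeta^2)$. Below it, we prove a finite-time bound whose step-size conditions involve neither the mixing time nor the conditioning of the features. Above it, there is a problem on which both algorithms diverge for all sufficiently small slow learning rates. We then consider rules that lower the learning rates adaptively at a time-scale ratio $\lambda$. On a problem with two states and one feature, every such rule needs order $(1-\zeta)^{-2-\lambda}$ samples to halve its error, even if it sees the whole trajectory in advance. A constant learning rate attains this order in the worst case.

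## 1 Introduction

The gradient temporal-difference algorithms GTD2 and TDC [Sutton et al., 2009] were designed to converge where TD(0) may not. They update value weights with a slow learning rate $a$ and auxiliary weights with a fast learning rate $\mu$. Their analysis rests on singular perturbation theory: the auxiliary weights equilibrate first, and the value weights then follow a stable gradient flow. Sharp rates for diminishing step sizes are known [Dalal et al., 2020; Kaledin et al., 2020; Haque et al., 2023].

For constant step sizes, Gupta, Srikant and Ying [2019] proved a finite-time bound under Markovian sampling. They used it to design a rule that keeps $a=\mu^\lambda$ and lowers $\mu$ whenever the transient appears to have ended, and they asked how the ratio $\lambda$ should be chosen. The strongest constant step-size result we know is that of Kwon et al. [2024], who show that the fast rate biases the slow iterate by a term of order $\mu$. See also Yu [2017] for asymptotic results and Lamouri et al. [2026] for nonlinear recursions.

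The bounds of Gupta et al. and Kwon et al. require $\mu$ to be small in terms of the mixing time and the conditioning of the problem. Let $H=1/(1-\zeta)$. On the two-state problems below, the first requires $\mu=O(H^{-2})$ and the second requires $\mu=O(H^{-4})$. How far these conditions can be relaxed determines how much an adaptive rule can gain by starting from a large learning rate.

Our contributions are as follows.

- **A Sharp Stability Threshold.** Both algorithms are stable on every on-policy problem when $\mu<2(1-\zeta^2)$ and $a/\mu$ is below a constant that depends only on the relative distance to the threshold (Theorem 1). The threshold is exact for every $\zeta$ (Theorem 2). Sensitivity of TDC to its step sizes has been reported off-policy [Yao, 2023]. We know of no earlier proof that a fast rate at which the auxiliary recursion is stable can make these algorithms diverge on-policy.

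- **A Lower Bound for Adaptive Learning Rate Selection.** Among all non-increasing rules with $a_k\le\mu_k^\lambda$, the best worst-case length of the transient is $\Theta(H^{2+\lambda})$ (Theorem 3 and Corollary 1). This covers the rule of Gupta et al. with any diagnostic and any reduction factor. At their ratio $\lambda=3/2$ the order is $H^{7/2}$, on a problem where TD(0) needs $O(H)$ samples.

Several tools are borrowed. Our Lyapunov function modifies the one that Gupta et al. took from Khalil [2002]. Potential arguments along arbitrary feature sequences were used for single time-scale algorithms by Schapire and Warmuth [1996] and Li [2008]. The auxiliary recursion is an LMS filter, whose energy balance [Hassibi et al., 1996] and departure from the Wiener solution on dependent data [Reuter and Zeidler, 1999] are classical.

## 2 Model, Notation and Assumptions

Let $\{X_k\}$ be a Markov chain with costs $c(X_k)$, features $\phi_k=\phi(X_k)\in\mathbb R^d$ and discount factor $\zeta\in(0,1)$. Define
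$$\psi_k=\phi_k-\zeta\phi_{k+1},\qquad \delta_k=c(X_k)-\psi_k^\top U_k,\qquad y_k=\phi_k^\top V_k,\qquad \eta_k=\delta_k-y_k .$$
Here $\delta_k$ is the TD error and $y_k$ is its estimate. We consider
$$U_{k+1}=U_k+a_k(y_k\psi_k+\iota\,\eta_k\phi_k),\qquad V_{k+1}=V_k+\mu_k\eta_k\phi_k . \tag{1}$$
The choice $\iota=0$ gives GTD2, which is the recursion displayed by Gupta et al., and $\iota=1$ gives TDC. All results hold for both.

- **Assumption 1:** The chain is finite, irreducible and aperiodic.
- **Assumption 2:** The feature vectors span $\mathbb R^d$ and have norm at most one.
- **Assumption 3:** We have $0<a_k\le\mu_k$. The rates are constants $a$ and $\mu$, except in Section 4 and Appendix C.

We use the following notation.

- Let $s=1-\zeta^2$, $\epsilon=1-\zeta=1/H$, $\gamma=\sqrt\epsilon$ and $\kappa=a/\mu$. Note that $1/H\le s\le 2/H$.
- For $\Theta=(U,V)$, let $\|\Theta\|_*^2=\|U\|^2/a+\|V\|^2/\mu$ and $\hat U=U-\iota\kappa V$. For both algorithms, $\hat U_{k+1}=\hat U_k+ay_k\psi_k$.
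- Let $A=\mathbb E[\phi_k\psi_k^\top]$ and $\Sigma=\mathbb E[\phi_k\phi_k^\top]$ in steady state. The matrix $A$ is invertible [Tsitsiklis and Van Roy, 1997]. Hence the reduced matrix $\bar B=-A^\top\Sigma^{-1}A$ of singular perturbation theory is Hurwitz on every problem we consider.
- The TD fixed point is $U^*=A^{-1}\mathbb E[c(X_k)\phi_k]$. Let $b_k=(c(X_k)-\psi_k^\top U^*)\phi_k$ and $g(x)=\sum_{k\ge0}\mathbb E[b_k\mid X_0=x]$. Let $G$ be the least common upper bound on $\|b_k\|$ and $\|g(x)\|$. It is at most a constant times the mixing time times $\max\|b_k\|$, and it is zero when the costs are zero.

An algorithm is *stable* if $\sup_k\mathbb E\|\Theta_k\|^2<\infty$ for all costs and all initial conditions $(X_0,\Theta_0)$. It *diverges* if, with zero costs, $\limsup_k k^{-1}\log\mathbb E\|\Theta_k\|>0$ for some initial condition. The difference of two runs on the same samples obeys the zero-cost recursion, so that recursion describes the transient for any costs.

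## 3 Finite-Time Performance Bounds up to a Sharp Threshold

Fix a margin $\theta\in(0,1)$, and suppose that
$$\mu\le2(1-\theta)(1-\zeta^2),\qquad a\le c_0\theta^2\mu, \tag{2}$$
where $c_0>0$ is a sufficiently small absolute constant. Let $\sigma=(1-\theta/2)s$ and $p=2\sigma/(1-\sigma)$. Our Lyapunov function depends on the current feature vector:
$$W_\phi(\Theta)=\frac{\|\hat U\|^2}{a}+\frac{\|V\|^2+4\sigma\hat U^\top V}{\mu}-p\zeta^2(\phi^\top U)^2-\frac{\theta}{32}(\phi^\top V)^2 . \tag{3}$$
The usual construction measures the fast error by $V+\Sigma^{-1}AU$. In (3), the scalar $2\sigma$ takes the place of the unknown matrix $\Sigma^{-1}A$. With zero costs, the resulting function is non-increasing along every sample path.

**Lemma 1.** *Assume (2) and $\|\phi\|,\|\phi'\|\le1$. Let $\Theta^+$ be the zero-cost update of $\Theta$ on a transition from $\phi$ to $\phi'$. Let $y,\eta$ be as in (1), and put*
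$$f=\phi^\top U,\qquad y_+=\phi'^\top V^+,\qquad Q=y^2+y_+^2+s\eta^2+s^2f^2 .$$
*Then $\frac12\|\Theta\|_*^2\le W_\phi(\Theta)\le2\|\Theta\|_*^2$, and*
$$W_{\phi'}(\Theta^+)\le W_\phi(\Theta)-\frac{\theta}{64}\,Q .$$

The proof is in Appendix A. Here we explain where the threshold comes from. Take zero costs, freeze $U=u$, and let $V_k$ be stationary. Since $\mathbb E[\eta_k\phi_k]=0$, the mean slow drift of either algorithm is
$$B_\mu u:=\mathbb E[y_k\psi_k],\qquad\text{so that}\qquad u^\top B_\mu u=-\mathbb E[y_k\delta_k]. \tag{4}$$
If the transitions were independent, $B_\mu$ would equal $\bar B$. Along a trajectory, $V_k$ is correlated with the current transition, and $y_k$ can be negatively correlated with the TD error that it is meant to estimate.

Three facts limit this effect. Stationarity of $\|V_k\|^2$, of $u^\top V_k$ and of $f_k^2=(\phi_k^\top u)^2$ gives, respectively,
$$\mathbb E[2y\eta+\mu\eta^2]\ge0,\qquad \mathbb E[\eta f]=0,\qquad \mathbb E[\delta^2+2\delta f+sf^2]=0 .$$
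They are combined by the following identity, which holds whenever $\delta=y+\eta$ and $p=2\sigma/(1-\sigma)$:
$$
\begin{aligned}
&-2y\delta+(2y\eta+\mu\eta^2)+4\sigma\eta f-p(\delta^2+2\delta f+sf^2)\\
&\qquad=-\frac{2}{1-\sigma}\big(y+\sigma(f+\eta)\big)^2-(2\sigma-\mu)\eta^2-p(s-\sigma)f^2 .
\end{aligned}\tag{5}
$$
It is checked by expanding both sides. The right side is negative definite when $\mu/2<\sigma<s$, and such a $\sigma$ exists exactly when $\mu<2s$.

Costs are handled by the Poisson equation method [Benveniste et al., 1990]. Let
$$\tilde\Theta_k=(\tilde U_k,\tilde V_k)=\big(U_k-U^*+\iota a\,g(X_k),\;V_k+\mu\,g(X_k)\big).$$
Below, $C_\theta$ denotes constants that depend only on $\theta$.

**Lemma 2.** *Under (2),*
$$\mathbb EW_{\phi_{k+1}}(\tilde\Theta_{k+1})\le\mathbb EW_{\phi_k}(\tilde\Theta_k)-\frac{\theta s^2}{128}\,\mathbb E(\phi_k^\top\tilde U_k)^2+C_\theta\mu G^2 .$$

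This lemma is also proved in Appendix A.

**Theorem 1.** *Under (2), GTD2 and TDC are stable. For every initial condition and every $n\ge1$,*
$$\frac1n\sum_{k<n}\mathbb E\big(\phi_k^\top(U_k-U^*)\big)^2\le C_\theta H^2\left(\frac{\|U_0-U^*\|^2}{an}+\frac{\|V_0\|^2}{\mu n}+\mu G^2\right). \tag{6}$$

*Proof.* Sum Lemma 2 over $k<n$ and use $0\le W\le2\|\cdot\|_*^2$. The shift in the definition of $\tilde\Theta_k$ has squared $*$-norm at most $2\mu G^2$, and it changes $\phi_k^\top(U_k-U^*)$ by at most $aG$. This gives (6).

For stability, first take zero costs. Choose $L$ so that, from every state, some path of positive probability visits all states before time $L$. Along this path, $\sum_{k<L}Q_k$ is a quadratic form in $\Theta_0$. If it vanishes, then $y_k=\eta_k=f_k=0$ for all $k<L$. The iterates then do not move and are orthogonal to every feature, so $\Theta_0=0$. The form is therefore positive definite.

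Since $W$ does not increase on any other path, $\mathbb EW$ contracts by a fixed factor every $L$ steps. A run with costs is a sum of zero-cost runs, one started at each time from a bounded vector. Minkowski's inequality completes the proof. ∎

For very small learning rates, Kwon et al. obtain the smaller steady-state term $O(a+\mu^2)$. What Theorem 1 adds is the range (2). The next theorem shows that its bound on $\mu$ is the best possible.

**Theorem 2.** *Let $\zeta\in(0,1)$ and $2(1-\zeta^2)<\mu<2$. There is a problem with $d=2$ that satisfies Assumptions 1 and 2, and there is an $a_0>0$, such that GTD2 and TDC diverge for all $0<a<a_0$.*

The proof is in Appendix B. For $\mu<2$, the fast recursion is stable whenever $U$ is frozen. The divergence arises because $B_\mu$ has a positive eigenvalue although $\bar B$ is negative definite, so further separation of the time scales does not remove it.

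## 4 Limits on the Adaptive Selection of Learning Rates

Theorem 2 concerns constant rates, which leaves the following question: *can a rule shorten the transient by starting above the threshold and lowering its rates at well-chosen times?*

A *non-increasing rule* is any pair of random non-increasing sequences with $0<a_k\le\mu_k\le1$. The sequences may depend on the problem and on the entire trajectory, including its future. Polynomial decay is such a rule. So is Algorithm 1 of Gupta et al., started from any rate at most one.

We use one problem for each large $H$:
$$X_k\ \text{i.i.d. uniform on }\{0,1\},\qquad \phi(x)=\sqrt{1-2\gamma x},\qquad c\equiv0,\qquad (U_0,V_0)=(1,0). \tag{7}$$
The chain mixes in one step, the feature is nearly constant, and $U^*=0$. The TD error is dominated by a multiple of $X_{k+1}-X_k$, so consecutive TD errors are negatively correlated. The auxiliary weight remembers the recent ones and pushes $U_k$ the wrong way. The next lemma quantifies this on each sample path.

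**Lemma 3.** *There are absolute constants $C_1\ge1$ and $H_0$, and a random variable $J\ge0$ that depends only on $\{X_k\}$ and has an exponential tail, with the following property. On problem (7) with $H\ge H_0$, every non-increasing rule satisfies $|V_n|\le U_n$ and*
$$U_n\ge\frac34\exp\left(\frac1{20H}\sum_{k<n}a_k\Big(\mu_k-\frac{C_1}{H}\Big)-\frac JH\right) \tag{8}$$
*for all $n\ge1$ such that $\mu_{n-1}\ge\exp(-H^{1/4})$.*

The proof is in Appendix C. By (8), no net progress is possible until $\mu_k$ is of order $1/H$. By then, the time-scale ratio has forced $a_k$ down to order $H^{-\lambda}$.

**Theorem 3.** *Fix $\lambda\ge1$. For all sufficiently large $H$, every non-increasing rule satisfies the following on problem (7).*

1. *If $\mu_k\ge2C_1/H$ for all $k$ and $\sum_ka_k=\infty$, then $U_k\to\infty$ almost surely.*
2. *If $a_k\le\mu_k^\lambda$ for all $k$, then, with probability at least $1-e^{-c_1H}$ for an absolute constant $c_1>0$,*
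$$U_n\ge\tfrac12\qquad\text{for all }n\le C_1^{-1-\lambda}H^{2+\lambda}.$$

*Proof.* Part 1 follows from (8), since $J$ is finite almost surely.

For part 2, work on the event $J\le H/20$, which has the stated probability. The constraint on $a_k$ gives
$$a_k(\mu_k-C_1/H)\ge-(C_1/H)^{1+\lambda}.$$
So $U_n\ge\frac34e^{-1/10}>\frac23$ in the stated range of $n$, for as long as Lemma 3 applies.

Suppose that $\mu_m$ is the first rate below $\exp(-H^{1/4})$, with $m$ in this range. Then $U_m>2/3$ and $|V_m|\le U_m$. Each later step changes $\Theta_k$ by $O(\mu_k\|\Theta_k\|)$. The next $H^{2+\lambda}$ steps therefore change it by $o(U_m)$ in total as $H\to\infty$. ∎

To compare with Theorem 1, consider zero costs, $\|U_0\|=1$ and $V_0=0$. Define the *learning time* as the least $n$ for which the left side of (6) is at most $1/100$.

**Corollary 1.** *Fix $\lambda\ge1$. Among non-increasing rules with $a_k\le\mu_k^\lambda$, the smallest worst-case learning time of GTD2, and of TDC, is $\Theta(H^{2+\lambda})$ as $H\to\infty$. Constant rates that depend only on $\zeta$ and $\lambda$ attain this order.*

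*Proof.* On problem (7), part 2 of Theorem 3 gives $\mathbb E(\phi_kU_k)^2\ge1/16$ throughout its range. For the upper bound, apply (6) with $G=0$, $\theta=1/2$, $\mu=s$ and $a=\min\{\mu^\lambda,c_0\mu/4\}$. ∎

Corollary 1 answers the question about $\lambda$ for the worst-case transient. The exponent is smallest at $\lambda=1$. A strategy that adapts $\lambda\ge1$ while keeping both rates non-increasing still needs order $H^3$ samples.

For comparison, TD(0) with unit step size on (7) is $U_{k+1}=(1-\phi_k\psi_k)U_k$. By (12) below, it satisfies $0<U_n\le\exp(\gamma-n/(2H))$.

## 5 An Explicit Example

The next example can be checked by hand. It shows that the threshold is asymptotically sharp at every time-scale ratio, and not only as $a\to0$. Let the states $\xi_k$ be independent uniform signs, and let $\phi_k=(1+\gamma\xi_k)/(1+\gamma)$.

**Proposition 1.** *If $0<a\le\mu\le1$ and $\mu(\zeta^4-2\epsilon)>4\epsilon(1+\gamma)^2$, then GTD2 and TDC diverge on this problem.*

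*Proof.* With zero costs, we may use the features $1+\gamma\xi_k$ together with the rates $(\bar a,\bar\mu)=(a,\mu)/(1+\gamma)^2$. Let
$$(u,u_1,v,v_1)=\mathbb E(U_k,\gamma\xi_kU_k,V_k,\gamma\xi_kV_k),\qquad R=2\epsilon u+(1+\epsilon)(u_1+v)+2v_1 .$$
Since $\xi_{k+1}$ is independent of $(\xi_k,U_k,V_k)$, these four means evolve by a linear map $T$:
$$
\begin{aligned}
u^+&=u+\bar a\big(2\epsilon v+(1+\epsilon)v_1-\iota R\big),& u_1^+&=\bar a\zeta\epsilon\big(\iota(u+u_1)-v-v_1\big),\\
v^+&=v-\bar\mu R,& v_1^+&=\bar\mu\zeta\epsilon(u+u_1).
\end{aligned}
$$
Subtract $\iota\kappa$ times the third and fourth rows of $I-T$ from its first and second rows. This gives
$$
\begin{aligned}
\det(I-T)&=\bar a\bar\mu\det\begin{pmatrix}0&0&-2\epsilon&-1-\epsilon\\0&1&\bar a\zeta\epsilon&\bar a\zeta\epsilon-\iota\kappa\\2\epsilon&1+\epsilon&1+\epsilon&2\\-\bar\mu\zeta\epsilon&-\bar\mu\zeta\epsilon&0&1\end{pmatrix}\\
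&=\bar a\bar\mu\epsilon\Big[(4+2\iota\bar a\zeta^2)\epsilon-\bar\mu\zeta^3(1-\bar a\zeta\epsilon)\Big].
\end{aligned}
$$
The bracket is at most $4\epsilon-\bar\mu(\zeta^4-2\epsilon)<0$. Hence $T$ has a real eigenvalue larger than one. The possible initial vectors span $\mathbb R^4$, so one of them grows exponentially. ∎

The condition of Proposition 1 reads $\mu>(4+O(H^{-1/2}))/H$, while $2(1-\zeta^2)=(4-2/H)/H$. For $\zeta=0.99$, the two feature values are $1$ and $9/11$. Both algorithms then diverge for every $\mu\in[0.052,1]$ and every $a\le\mu$, and the universal threshold is $0.0398$.

## 6 Conclusion

On a single on-policy trajectory, the fast learning rate of GTD2 and TDC has the universal stability threshold $2(1-\zeta^2)$. The same mechanism fixes the worst-case transient of non-increasing rules at order $H^{2+\lambda}$. Such rules may still improve constants, or the performance on particular problems, but no choice of diagnostic improves this order. Our lower bound does not cover rules that raise their rates, skip samples, or take $a_k>\mu_k$.

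## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

In this subsection, $O(\cdot)$ hides absolute constants. We use
$$\|\psi\|\le2,\qquad \mu\le2s,\qquad a\le2\kappa s,\qquad s\le p\le4s/\theta,\qquad \kappa\le c_0\theta^2 .$$

We have $\|\hat U-U\|^2/a\le\kappa\|V\|^2/\mu$ and $2|\hat U^\top V|/\mu\le\sqrt\kappa\,(\|\hat U\|^2/a+\|V\|^2/\mu)$. So the first two terms of (3) sum to $(1+O(\sqrt\kappa))\|\Theta\|_*^2$. The last two have total size at most $(8\kappa/\theta+1/16)\|\Theta\|_*^2$. This proves the first claim when $c_0$ is small.

For the second claim, note that $|y|$, $|y_+|$, $s|\eta|$ and $s|f|$ are all at most $\sqrt Q$. Hence
$$\psi^\top V^+=y+\mu\eta\|\phi\|^2-\zeta y_+=O(\sqrt Q),\qquad \psi^\top V=\psi^\top V^+-\mu\eta\,\psi^\top\phi=O(\sqrt Q).$$
Using $\hat U^+=\hat U+ay\psi$ and $\psi^\top U=-\delta$, we obtain
$$
\begin{aligned}
\frac{\|\hat U^+\|^2-\|\hat U\|^2}{a}&=-2y\delta-2\iota\kappa y\,\psi^\top V+ay^2\|\psi\|^2=-2y\delta+O(\kappa Q),\\
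\frac{\|V^+\|^2-\|V\|^2}{\mu}&\le2y\eta+\mu\eta^2,\\
\frac{4\sigma\big((\hat U^{+})^\top V^+-\hat U^\top V\big)}{\mu}&=4\sigma\big(\eta f-\iota\kappa\eta y+\kappa y\,\psi^\top V^+\big)=4\sigma\eta f+O(\kappa Q).
\end{aligned}
$$
Let $f_+=\phi'^\top U^+$. Then $\zeta f_+=\delta+f+\omega$, where $|\omega|\le a(2|y|+|\eta|)=O(\kappa\sqrt Q)$. Also $p|\delta+f|=O(\sqrt Q/\theta)$. Therefore
$$p\zeta^2(f_+^2-f^2)\ge p(\delta^2+2\delta f+sf^2)-O(\kappa Q/\theta).$$

The leading terms of these four estimates form the left side of (5). We have $2\sigma-\mu\ge\theta s$ and $p(s-\sigma)\ge\theta s^2/2$. With $z=y+\sigma(f+\eta)$, the right side of (5) is thus at most
$$-\frac\theta2(z^2+s\eta^2+s^2f^2)\le-\frac\theta8(y^2+s\eta^2+s^2f^2),$$
because $y^2\le3(z^2+s\eta^2+s^2f^2)$. Including the last term of (3),
$$W_{\phi'}(\Theta^+)-W_\phi(\Theta)\le-\frac\theta8(y^2+s\eta^2+s^2f^2)+\frac\theta{32}(y^2-y_+^2)+O(\kappa Q/\theta).$$
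This is at most $-\theta Q/32+O(c_0\theta Q)$, which proves the lemma when $c_0$ is small. ∎

### A.2 Proof of Lemma 2

Here $O(\cdot)$ may depend on $\theta$. Apply the notation of Lemma 1 to $\Theta=\tilde\Theta_k$, $\phi=\phi_k$ and $\phi'=\phi_{k+1}$. Define
$$m=b_k+g(X_{k+1})-g(X_k),\qquad \rho=(\mu\phi+\iota a\psi)^\top g(X_k),\qquad \rho'=-\mu\phi^\top g(X_k).$$
Then $\mathbb E[m\mid X_0,\dots,X_k]=0$, $\|m\|\le3G$ and $|\rho|+|\rho'|=O(\mu G)$.

Substitution in (1) shows that $\tilde\Theta_{k+1}=\Theta^++P$, where
$$P_V=\mu(\rho\phi+m),\qquad P_U=a\rho'\psi+\iota\kappa P_V .$$
In particular, $\|P_V\|=O(\mu G)$, $\|P_U\|=O(aG)$ and $W_{\phi'}(P)=O(\mu G^2)$. The cross term in $W_{\phi'}(\Theta^++P)$ is
$$2\rho'\psi^\top(\hat U^++2\sigma\kappa V^+)+2(\rho\phi+m)^\top(V^++2\sigma\hat U^+)-2p\zeta^2f_+\,\phi'^\top P_U-\frac\theta{16}y_+\,\phi'^\top P_V . \tag{9}$$

Let $\Lambda=|y|+|y_+|+|\eta|+s|f|$. By the formulas of Section A.1, the quantities
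$$\psi^\top\hat U^+,\qquad \psi^\top V^+,\qquad \phi^\top(V^++2\sigma\hat U^+),\qquad p\zeta f_+$$
are all $O(\Lambda)$. Moreover, $V^++2\sigma\hat U^+$ differs from $V+2\sigma\hat U$ by $O(\mu\Lambda)$. So (9) equals
$$2m^\top(V+2\sigma\hat U)+O(\mu G\Lambda).$$
The first term has mean zero. Since $\mu\le2s$, we have $\mu\Lambda^2=O(Q)$, so the second term is at most $\theta Q/128+O(\mu G^2)$. Lemma 1 and the bound $Q\ge s^2f^2$ complete the proof. ∎

## B Proof of Theorem 2

We first show that a positive eigenvalue of $B_\mu$ forces divergence, and then construct a problem that has one.

### B.1 The reduced matrix at a fixed fast rate

For $0<\mu<2$, the matrix $I-\mu\phi\phi^\top$ fixes the vectors orthogonal to $\phi$ and strictly shortens all others. A product of such matrices along a path that visits every state therefore has norm less than one. So the random products decay geometrically in mean square. For each frozen $u$, the zero-cost fast recursion thus has a square-integrable stationary solution $V_k(u)$. It is linear in $u$ and is a function of $(\phi_j,\delta_j)_{j<k}$. Hence $B_\mu$ in (4) is well defined.

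**Lemma 4.** *If $B_\mu$ has a positive eigenvalue, then GTD2 and TDC diverge for all sufficiently small $a>0$.*

*Proof.* With zero costs, the vector $(\mathbb E[\Theta_k\mathbf 1\{X_k=x\}])_x$ evolves by a matrix $T_0+aT_1$. The matrix $T_0$ is block triangular. Its $V$-block has spectral radius less than one. Its $U$-block consists of $d$ copies of the transposed transition matrix. So the eigenvalue $1$ of $T_0$ has algebraic multiplicity $d$.

Let $\mathcal Ru=(\mathbb E[(u,V_k(u))\mathbf 1\{X_k=x\}])_x$, computed in steady state, and let $\mathcal L$ sum the $U$-components over $x$. Then
$$T_0\mathcal R=\mathcal R,\qquad \mathcal LT_0=\mathcal L,\qquad \mathcal L\mathcal R=I,\qquad \mathcal LT_1\mathcal R=B_\mu .$$
The last equality uses $\mathbb E[\eta_k\phi_k]=0$. Thus $1$ is a semisimple eigenvalue with eigenprojection $\Pi=\mathcal R\mathcal L$.

We apply the first-order perturbation formula [Kato, 1976, Chapter II, Section 2.3]. It states that, for such an eigenvalue, the nearby eigenvalues of $T_0+aT_1$ are $1+a\beta_j+o(a)$, where the $\beta_j$ are the eigenvalues of $\Pi T_1\Pi$ on the range of $\Pi$. Here these are the eigenvalues of $B_\mu$. So the spectral radius exceeds one for small $a>0$. Deterministic initial conditions span the whole space, so one of them grows exponentially. ∎

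### B.2 The construction

Fix $\zeta$ and $\mu$, on which $O(\cdot)$ may now depend. Let $\nu>0$ be small, and choose $L$ with $\zeta^L\le\nu$. Let $\xi_k$ be independent uniform signs. Independently, let $\chi_k$ be a chain on $\{\pm1\}$ that changes sign with probability $1-\nu^2$ at each step. The state
$$X_k=(\chi_k,\xi_k,\xi_{k-1},\dots,\xi_{k-L})$$
satisfies Assumption 1. Define
$$f_k=\sum_{j=1}^L\zeta^{j-1}\xi_{k-j},\qquad \beta=\sqrt{1-\nu^2H^2},\qquad \phi_k=(\nu f_k,\ \beta\chi_k\xi_k).$$
These features span $\mathbb R^2$, and $|f_k|\le H$, so Assumption 2 holds.

Replacing $\chi$ by $-\chi$ preserves the stationary law and reverses only the second feature. So $B_\mu$ commutes with $\operatorname{diag}(1,-1)$ and is diagonal. By Lemma 4, it suffices to show that $u^\top B_\mu u>0$ for $u=(1/\nu,0)$.

For this $u$, the relation $f_{k+1}=\zeta f_k+\xi_k-\zeta^L\xi_{k-L}$ gives
$$\delta_k=\zeta f_{k+1}-f_k=-sf_k+\zeta\xi_k+O(\nu). \tag{10}$$
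We compare $V_k(u)$ with an approximate solution whose second coordinate oscillates:
$$\bar V_k=(-s/\nu,\ w\chi_k),\qquad w=-\frac{\mu\zeta}{2-\mu},\qquad \bar\eta_k=-\frac{2w(1-\nu^2)}{\mu\beta}\,\xi_k .$$
Its prediction is
$$\bar y_k=\phi_k^\top\bar V_k=-sf_k+w\xi_k+O(\nu). \tag{11}$$
Since $\zeta-w=-2w/\mu$, the residual $\rho_k=\delta_k-\bar y_k-\bar\eta_k$ is $O(\nu)$.

Let $D_k=V_k(u)-\bar V_k$ and $e_k=\phi_k^\top D_k=y_k-\bar y_k$. Then
$$D_{k+1}=D_k+\mu(\rho_k-e_k)\phi_k+N_k,\qquad N_k=\Big(\mu\nu f_k\bar\eta_k,\ -w\big(\chi_{k+1}+(1-2\nu^2)\chi_k\big)\Big).$$
The TD error $\delta_{k-1}=\zeta f_k-f_{k-1}$ does not involve $\xi_k$. Hence $D_k$ and $f_k$ are functions of $(\xi_j)_{j<k}$ and $(\chi_j)_{j\le k}$. Given these variables, $N_k$ has mean zero, so $\mathbb E[D_k^\top N_k]=0$. Also $\mathbb E\|N_k\|^2=O(\nu^2)$.

Stationarity of $\|D_k\|^2$ now yields
$$0=2\mu\,\mathbb E[e_k(\rho_k-e_k)]+\mathbb E\|\mu(\rho_k-e_k)\phi_k+N_k\|^2 .$$
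By the Cauchy–Schwarz inequality and $\|\phi_k\|\le1$,
$$\mu(2-\mu)\,\mathbb Ee_k^2\le O(\nu)\sqrt{\mathbb Ee_k^2}+O(\nu^2).$$
Thus $\mathbb Ee_k^2=O(\nu^2)$.

Finally, $f_k$ is independent of $\xi_k$, and $\mathbb Ef_k^2=(1-\zeta^{2L})/s$. By (4), (10) and (11),
$$u^\top B_\mu u=-\mathbb E[\delta_k\bar y_k]+O(\nu)=-s-\zeta w+O(\nu)=\frac{\mu-2(1-\zeta^2)}{2-\mu}+O(\nu).$$
This is positive for small $\nu$. ∎

## C Proof of Lemma 3

Here $O(\cdot)$ hides absolute constants, and $H$ is large. Fix a sample path, the learning rates, and an $n$ as in the lemma. Since $\Theta_n$ does not depend on $(a_n,\mu_n)$, we may set these equal to $(a_{n-1},\mu_{n-1})$. Sums run over $k<n$.

Let $\Delta_k=X_{k+1}-X_k$ and $M_k=\phi_k\psi_k$. Because $\frac12(\phi_k^2-\phi_{k+1}^2)=\gamma\Delta_k$, we have
$$M_k=\gamma\Delta_k+m_k,\qquad m_k=\tfrac12(\phi_k-\phi_{k+1})^2+\epsilon\phi_k\phi_{k+1}\in[\epsilon/2,\,2\epsilon]. \tag{12}$$

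Let $\kappa_k=a_k/\mu_k\le1$ and $d_k=|\kappa_k-\kappa_{k+1}|+(\mu_k-\mu_{k+1})$. Since $a_k$ is non-increasing,
$$\kappa_{k+1}-\kappa_k\le\kappa_{k+1}(1-\mu_{k+1}/\mu_k)\le\log(\mu_k/\mu_{k+1}).$$
The upward moves of $\kappa_k$ thus total at most $H^{1/4}$. Therefore
$$D:=1+\sum d_k=O(H^{1/4}),\qquad \gamma D=O(H^{-1/4}).$$

### C.1 Tracking the fast iterate

Define a moving average by $\bar x_0=X_0$ and $\bar x_{k+1}=(1-\mu_k)\bar x_k+\mu_kX_k$. It stays in $[0,1]$. Put $h_k=X_k-\bar x_k$. Then
$$|h_k|\le1,\qquad h_{k+1}=(1-\mu_k)h_k+\Delta_k,\qquad -\Delta_kh_k=|\Delta_k||h_k| . \tag{13}$$
The last equality holds because $h_k\ge0\ge\Delta_k$ when $X_k=1$, and the signs are reversed when $X_k=0$.

Let
$$\hat U_k=U_k-\iota\kappa_kV_k,\qquad z_k=V_k/\hat U_k,\qquad r_k=z_k+\gamma\mu_kh_k .$$
We show by induction that $\hat U_k>0$ and $|r_k|\le2\gamma$ for $k\le n$. These bounds give $|z_k|\le3\gamma$. They hold at $k=0$, where $\hat U_0=1$ and $r_0=0$.

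Suppose they hold up to time $k$. By (1) and (12),
$$z_k^+:=\frac{V_{k+1}}{\hat U_k}=z_k-\mu_k\big(M_k(1+\iota\kappa_kz_k)+\phi_k^2z_k\big)=(1-\mu_k)z_k-\gamma\mu_k\Delta_k+O(\epsilon\mu_k).$$
Also $\hat U_{k+1}=(1+t_k)\hat U_k$, where
$$t_k=a_kM_kz_k+\iota(\kappa_k-\kappa_{k+1})z_k^+=O(\epsilon a_k+\gamma d_k). \tag{14}$$
So $|t_k|\le1/2$ and $\hat U_{k+1}>0$. Since $z_{k+1}=z_k^+/(1+t_k)$ and $z_k^+=O(\gamma)$, equation (13) gives
$$r_{k+1}=(1-\mu_k)r_k-\gamma(\mu_k-\mu_{k+1})h_{k+1}+O(\epsilon\mu_k+\epsilon d_k). \tag{15}$$
Unroll (15), using $\sum_{j\le k}\mu_j\prod_{j<i\le k}(1-\mu_i)\le1$. We get $|r_{k+1}|\le\gamma+O(\epsilon D)\le2\gamma$, which closes the induction.

### C.2 Bounding the error terms

Let $S_1=\sum a_k$ and $S_2=\sum a_k\mu_k$. By (15),
$$\mu_k|r_k|\le|r_k|-|r_{k+1}|+O(\epsilon\mu_k+\gamma d_k).$$
Multiply this by $\kappa_k$, or by $a_k$, and sum by parts. Both weights are at most one and have total variation at most $D$. Hence
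$$\sum a_k|r_k|=O(\epsilon S_1+\gamma D),\qquad \sum a_k\mu_k|r_k|=O(\epsilon S_2+\gamma D). \tag{16}$$
The partial sums of $\Delta_k$ have size at most one. Another summation by parts, with (15) and (16), gives
$$\Big|\sum a_k\Delta_kr_k\Big|\le O(\gamma)+\sum a_k|r_{k+1}-r_k|=O(\epsilon S_2+\gamma D). \tag{17}$$

Substitute (12) and $z_k=r_k-\gamma\mu_kh_k$ into (14). By (13),
$$t_k=\epsilon a_k\mu_k|\Delta_k||h_k|+\gamma a_k\Delta_kr_k+O(\epsilon a_k|r_k|+\gamma\epsilon a_k\mu_k+\gamma d_k).$$
We also have $\log(1+t_k)\ge t_k-t_k^2$ and $t_k^2=O(\epsilon^2a_k+\gamma d_k)$. Summing, and using (16) and (17),
$$\log\hat U_n\ge\epsilon\sum a_k\mu_k|\Delta_k||h_k|-O(\gamma\epsilon S_2+\epsilon^2S_1+\gamma D). \tag{18}$$

### C.3 Bounding the main term

If $\Delta_k\ne0$, then (13) gives $|h_k|+|h_{k+1}|\ge1$. Let $I_j$ be the indicator that $\Delta_{2j}$ and $\Delta_{2j+1}$ are both nonzero. The $I_j$ are independent with mean $1/4$. Define
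$$J=\sup_{\ell\ge0}\Big(\frac\ell{10}-\sum_{j<\lfloor\ell/2\rfloor}I_j\Big).$$
This variable does not depend on the learning rates or on $H$. Since $1/8>1/10$, Hoeffding's inequality and a union bound over $\ell$ show that it has an exponential tail.

For every $\ell\le n$,
$$\sum_{k<\ell}|\Delta_k||h_k|\ge\sum_{j<\lfloor\ell/2\rfloor}I_j\ge\frac\ell{10}-J .$$
The weights $a_k\mu_k$ are non-increasing and at most one. Abel summation therefore gives
$$\sum a_k\mu_k|\Delta_k||h_k|\ge S_2/10-J .$$
Insert this in (18). For large $H$ and a suitable absolute constant $C_1\ge1$,
$$\log\hat U_n\ge\frac\epsilon{20}(S_2-C_1\epsilon S_1)-\epsilon J-O(H^{-1/4}).$$
Finally, $U_n=(1+\iota\kappa_nz_n)\hat U_n$ and $V_n=z_n\hat U_n$, with $|z_n|\le3\gamma$. For large $H$, this proves (8) and $|V_n|\le U_n$. ∎
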